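# Polynomial minimax rates for generative modeling over function spaces with unknown analytic physics

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative models of physical fields are trained on modest datasets, yet the minimax theory for smooth random functions promises an error that decays only as a power of $1/\log n$. We show that the way such data arise can make the rate polynomial. Suppose that an unknown operator acts on an unobserved random input, whose independent Gaussian or uniform coefficients have amplitudes $O(j^{-r})$ with $r>1$. Suppose also that the operator is holomorphic within a fixed distance of every input, with a square-integrable bound. From $n$ complete, noise-free outputs, the minimax Wasserstein error for their law is
$$n^{-\frac12+\frac1{4r}+o(1)}.$$
One estimator attains this rate in every separable Hilbert space, without knowing the operator, the input covariance or $r$. It needs no spatial regularity of the outputs. For known $r\ge4/3$, a latent diffusion model with $O(\log n)$ steps attains the same rate. For the viscous Burgers benchmark with Gaussian initial data, the error is at most $n^{-7/16+o(1)}$, whereas resampling the training set achieves no polynomial rate. The guarantees are statistical, and we do not claim that the estimators are computationally efficient.

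## Introduction

A generative model for a physical system must learn a probability distribution over functions. The FunDiff framework of Wang, Dou, Shan, Liu and Lu [1] does this with a function autoencoder and a latent diffusion model. Its analysis treats arbitrary laws on the unit ball of a reproducing kernel Hilbert space with eigenvalues $j^{-2\beta}$. It gives a Wasserstein error of order $(\log\log n/\log n)^\beta$, with a nearly matching lower bound.

That theory leaves two matters unexplained. It requires exponentially many samples, while the experiments in [1] use thousands. Moreover, the empirical measure already converges at logarithmic rates in function spaces [2], so such bounds do not separate generation from memorization.

Simulation data have more structure than smoothness. One usually draws an initial condition or a coefficient from a random field and then solves a partial differential equation (PDE). The learner sees the solution, but may know neither the input nor the equation. This leads to our question:

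> *How many solutions must one see to learn their distribution, when the inputs are hidden and the physics is unknown?*

In finite dimensions, polynomial rates are known for smooth generators [4–6] and for diffusion models [7]. These bounds deteriorate with the latent or the ambient dimension, and both are infinite here. Polynomial rates are also known for infinite-dimensional optimal transport maps with anisotropic smoothness [8]. A solution operator, however, need not be such a map, or even injective.

Meanwhile, holomorphic dependence on the input is an established property of many PDEs [9, 10]. It yields optimal rates for learning an operator from input–output pairs [11, 12]. These results use the inputs, which a generative model does not have.

We determine the minimax exponent when only outputs are available. To our knowledge, it was not previously known for holomorphic operators. Our contributions are:

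- An error decomposition that charges for the number of latent features, but not for the dimension of the output.
- The exponent $\frac12-\frac1{4r}$ for every $r>1$ under Assumption 1, with an adaptive estimator and a matching lower bound.
- A proof that no finite number of bounded derivatives can replace holomorphy.
- A latent diffusion model that attains the exponent for known $r\ge4/3$.

We verify the assumption for Burgers' equation with Gaussian data, Kolmogorov flow with bounded random data, and elasticity with lognormal stiffness.

## Results

We first define the model and state the error decomposition. We then give the minimax rate, its realization by diffusion, and three physical examples. The estimators are constructed in Methods, and notation is collected in Appendix S1.

### Generative models with an unknown solution operator

Let $\mathcal Y$ be a separable real Hilbert space, such as $L^2$ of a space–time domain. We observe independent samples $u_1,\dots,u_n\sim P$ in $\mathcal Y$. The loss is
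$$W_1(P,Q)=\sup_{\operatorname{Lip}(F)\le1}|PF-QF|,\qquad PF:=\int F\,dP .$$

Let $\xi_1,\xi_2,\dots$ be independent standard Gaussians. Let $\chi(t)=t$ or $\chi(t)=\operatorname{erf}(t/\sqrt2)$. In the second case, $\chi(\xi_j)$ is uniform on $[-1,1]$.

**Assumption 1 (Analytic physics).** Let $r>1$ and $A\ge1$. There are a real Banach space $X$, vectors $\psi_j\in X$ and a continuous map $\mathcal G:X\to\mathcal Y$ such that $P$ is the law of
$$G(\xi)=\mathcal G(a(\xi)),\qquad a(\xi)=\sum_{j\ge1}\chi(\xi_j)\psi_j,\qquad \|\psi_j\|_X\le Aj^{-r}.$$
Whenever $\sum_j j^{-r}|\xi_j|<\infty$, the map $\mathcal G$ extends holomorphically to the complex unit ball around $a(\xi)$. The extension is bounded in norm by $M(\xi)$, where $\mathbb E M^2\le A^2$.

Write $\mathcal P(r,A)$ for the set of these laws. The objects $X,\psi_j,\chi,\mathcal G$ may all vary within the class. Any fixed radius of holomorphy can be made equal to one by rescaling the norm of $X$.

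The class contains every point mass in the unit ball of $\mathcal Y$. It is therefore not totally bounded when $\dim\mathcal Y=\infty$, and a direct covering argument is unavailable.

### Density estimation loss decomposition

Our first result does not use Assumption 1. Let $\xi$ be any latent variable with known law, and let $\varphi_1,\varphi_2,\dots$ be known functions that are orthonormal for this law. For $G=\sum_kg_k\varphi_k$ with $g_k\in\mathcal Y$, put
$$B=\sum_k\|g_k\|,\qquad e_s=\Big(\sum_{k>s}\|g_k\|^2\Big)^{1/2}.$$

**Theorem 1 (Dimension-free decomposition).** *There is an estimator $\widehat P$, depending only on the data, the latent law and the features, with the following property. If $P$ is the law of $G(\xi)$, $B<\infty$ and $n\ge6$, then*
$$\mathbb E\,W_1(P,\widehat P)\le C\log n\;\inf_{s\ge1}\Big\{e_s+(1+B)^2\sqrt{s/n}\Big\},\tag{1}$$
*where $C$ is an absolute constant.*

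*Proof.* See Appendices S3.1 and S3.2. ∎

The first term is the approximation error of a decoder with $s$ features. The second is the usual cost of estimating $s$ scalars, although each coefficient is an entire function and $\xi$ is never observed.

Reducing the output to $s$ dimensions is not enough to obtain (1). It leaves $s^2$ parameters, and counting them gives $s/\sqrt n$. We instead split each Wasserstein test function across the scales of the empirical covariance. Finer scales contain more parameters, but their test functions fluctuate less. The total cost over all scales is controlled by $B$.

### The minimax rate

**Theorem 2 (Adaptive upper bound).** *There is a single estimator such that, for all $r>1$, $A\ge1$ and $\varepsilon>0$,*
$$\sup_{P\in\mathcal P(r,A)}\mathbb E\,W_1(P,\widehat P)\le C(r,A,\varepsilon)\,n^{-\frac12+\frac1{4r}+\varepsilon}.$$
*The constant does not depend on $\mathcal Y$.*

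*Proof.* See Appendix S3.3. ∎

The exponent cannot be improved, even when the input distribution is known.

**Theorem 3 (Minimax lower bounds).** *Let $\dim\mathcal Y=\infty$ and $r>1$. Fix the Gaussian input $a=(j^{-r}\xi_j)_{j\ge1}$ in $X=\ell^2$.*

*(i) For every $\varepsilon>0$ and all large $n$,*
$$\inf_{\widehat P}\sup_P\mathbb E\,W_1(P,\widehat P)\ge n^{-\frac12+\frac1{4r}-\varepsilon},$$
*where $P$ ranges over the laws in $\mathcal P(r,1)$ generated from this input by polynomial operators.*

*(ii) Fix $\ell\ge1$. Replace holomorphy by the requirement that $\mathcal G(0)$ and the first $\ell$ Fréchet derivatives of $\mathcal G$ have norm at most one, the latter at every point. Then the minimax risk is at least $(\log n)^{-C(r,\ell)}$ for all large $n$.*

*Proof.* See Appendix S3.4. ∎

The difficult laws in (i) encode a regression problem with one scalar response. Thus, up to $n^{o(1)}$, learning the law of the whole field is no harder than that scalar problem.

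### Latent diffusion

The estimator of Theorem 2 is trained against critics. The same exponent is reached by a learned linear autoencoder followed by a diffusion model. Its reverse transitions are fitted by maximum likelihood on noised training data.

**Theorem 4 (Optimality of latent diffusion).** *Let $r\ge4/3$ and $\varepsilon>0$. The diffusion estimator in Methods, tuned using $r$ and $\varepsilon$, has $O(\log n)$ reverse steps and satisfies, for every $A\ge1$,*
$$\sup_{P\in\mathcal P(r,A)}\mathbb E\,W_1(P,\widehat P_{\rm diff})\le C(r,A,\varepsilon)\,n^{-\frac12+\frac1{4r}+\varepsilon}.$$

*Proof.* See Appendix S3.5. ∎

**Memorization and latent dimension.** These rates require new samples and a large latent space. The following bounds are classical in nature; compare [3].

**Proposition 5.** *Let $P\in\mathcal P(r,3)$ be the law of $(j^{-r}\xi_j)_{j\ge1}$ in $\ell^2$. If $Q$ has at most $N\ge2$ atoms, then $W_1(P,Q)\ge c_r(\log N)^{1/2-r}$. If $Q$ is supported on an affine subspace of dimension $D\ge1$, then $W_1(P,Q)\ge c_rD^{1/2-r}$.*

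*Proof.* See Appendix S3.6. ∎

A linear decoder therefore needs latent dimension at least $n^{1/(2r)-o(1)}$ to reach the minimax rate. The dimension $\log n/\log\log n$, chosen in [1] for unstructured laws, leaves a logarithmic error on this class.

**Physical priors.** Both estimators generate linear combinations of the training functions. Their samples satisfy every homogeneous linear constraint shared by the data, including incompressibility, periodicity and reflection symmetry. For nonlinear constraints, the mean distance from a generated sample to the support of $P$ is at most the Wasserstein error.

**Related work.** Several ingredients are established:

- Selection by pairwise tests goes back to Yatracos [14], and entropy bounds for smooth generators appear in [5].
- The leave-one-out calculation in Lemma S1 follows Mourtada and Rosasco [15].
- Lemma S2 is a version of the coefficient bounds in [9, 10], with an ordering that does not depend on $r$.
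- The diffusion combines the objective of [16], subspace noising [17], and separate models at different noise levels [7]. Its likelihood analysis follows [18].
- Theorem 3(ii) parallels the lower bounds for operator learning in [13].

The new steps are the multiscale argument that removes the output dimension, in its adversarial and diffusion forms, and the matching Wasserstein lower bound.

### Kolmogorov flow

Consider the two-dimensional periodic Navier–Stokes equations with fixed positive viscosity, smooth mean-zero forcing and nonnegative linear drag. Give the mean-zero initial vorticity a covariance proportional to $(-\Delta+49)^{-5/2}$, as in [1]. Take its real Fourier coefficients to be independent and *uniform*, rather than Gaussian.

**Corollary 6.** *On any finite time interval, the law of the velocity in space–time $L^2$ belongs to $\mathcal P(7/4,A)$ for some $A$. Both estimators achieve expected error $O(n^{-5/14+\varepsilon})$.*

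### Burgers' equation

Consider $u_t+uu_x=\nu u_{xx}$ on the unit circle, with $\nu>0$ and $0<t\le1$. Let the initial condition be centered Gaussian with covariance $25^2(-\Delta+25)^{-4}$. This is the continuum model of the Burgers dataset in [1].

**Corollary 7.** *The law $P$ of the solution in space–time $L^2$ belongs to $\mathcal P(4,A)$ for some $A=A(\nu)$. Both estimators achieve expected error $O(n^{-7/16+\varepsilon})$. In contrast, for every $\varepsilon>0$, each law with at most $n$ atoms lies at distance at least $c(\nu,\varepsilon)n^{-\varepsilon}$ from $P$.*

### Linear elasticity

Consider the periodic cell problem with prescribed mean strain and stiffness $e^{a(x)}C_0$, where $C_0$ is a positive definite elasticity tensor. Let $a=\sum_j\xi_j\psi_j$ with $\|\psi_j\|_\infty=O(j^{-r})$ and $r>1$. The functions $\psi_j$ may be discontinuous.

**Corollary 8.** *The law of the strain in $L^2$ belongs to $\mathcal P(r,A)$ for some $A$, so Theorem 2 applies.*

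The three corollaries are proved in Appendix S3.7.

## Discussion

The logarithmic lower bound in [1] concerns arbitrary distributions of smooth functions. Our results show that a different prior, analytic dependence on hidden inputs of decaying size, gives polynomial rates. The learner can benefit from this prior without being told the equation.

Several limits remain. We determine the exponent, but not the factor $n^{o(1)}$. The constants may be very large at small viscosity, so the theorems do not certify accuracy at the sample sizes used in [1]. Training uses exhaustive search over finite model classes, and we do not analyze transformers trained by gradient descent.

We also leave open the range $r\le1$, the optimality of diffusion for $1<r<4/3$, and Navier–Stokes flow with unbounded Gaussian data. In the last case, we have not established a uniform radius of holomorphy.

## Methods

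Split the data into three equal groups. From now on, $n\ge2$ denotes the size of one group in the upper bounds, which changes only constants.

### Architecture

**Encoder.** From the first group, form $S=\sum_{i=1}^nu_i\otimes u_i$. Put
$$J=\lceil\log_2n\rceil,\qquad \tau_j=2^{-j}\sqrt n\quad(0\le j\le J).$$
For $j\ge1$, let $\Pi_j$ be the spectral projection of $S$ onto eigenvalues greater than $\tau_j^2$. Set $\Pi_0=0$. Write
$$V_j=\operatorname{range}\Pi_j,\qquad D_j=\dim V_j,\qquad \rho_j(u)=\|u-\Pi_ju\|.$$
The spaces $V_j$ increase with $j$ and lie in the span of the data.

**Decoder.** For $\theta\in V_J^s$, let $Q_\theta$ be the law of $\sum_{k\le s}\theta_k\varphi_k(\xi)$. Put $\|\theta\|^2=\sum_k\|\theta_k\|^2$. Choose an $n^{-2}$-net $\Theta_{j,s}$ inside the ball $\{\theta\in V_j^s:\|\theta\|\le n\}$, with
$$\log|\Theta_{j,s}|\le sD_j\log(3n^3).\tag{2}$$

**Critics.** For $1\le j\le J$, define
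$$\mathcal F_j=\{F\circ\Pi_j-F\circ\Pi_{j-1}:\operatorname{Lip}(F)\le1\},\qquad W^{(j)}(P,Q)=\sup_{f\in\mathcal F_j}|Pf-Qf|.$$
For each pair $\theta,\theta'\in\Theta_{j,s}$, choose $f\in\mathcal F_j$ that attains $W^{(j)}(Q_\theta,Q_{\theta'})$ to within $n^{-2}$. Call the resulting finite set $\mathcal T_{j,s}$. Nets and critics are fixed in the coordinates of an eigenbasis of $S$, so all choices can be made measurably.

### Training

Put $T_j=\tau_{j-1}/\sqrt s$. Using the second group, define
$$\widehat m_j(f)=\frac1n\sum_{i=n+1}^{2n}f(u_i)\,\mathbf 1\{\rho_{j-1}(u_i)\le T_j\}.$$
Let $\widehat P_s=Q_{\hat\theta}$, where $\hat\theta\in\Theta_{J,s}$ minimizes
$$\mathcal L(\theta)=\sum_{j=1}^J\max_{f\in\mathcal T_{j,s}}|Q_\theta f-\widehat m_j(f)|.$$

Compute $\widehat P_s$ for every power of two $s\le n$. For each pair of candidates, choose a 1-Lipschitz function attaining their $W_1$ distance to within $1/n$. Let $\widehat P$ be the candidate with the smallest maximal discrepancy from the third group's empirical measure on these functions.

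### Latent diffusion

Fix $r'\in(1.31,r)$ with $1/(4r')<1/(4r)+\varepsilon$. Use the Hermite features of Lemma S2, and set
$$b_j=2^{j/r'},\qquad s_j=\big\lceil(4^jn/b_j)^{1/(2r')}\big\rceil,\qquad R_j=\tau_j/\sqrt{s_j}.$$

**Forward process.** Let $z_j$ be independent standard Gaussians in $V_j$. Starting from $u$, put
$$Y_J=\Pi_Ju+2^{-J}z_J,\qquad Y_{j-1}=\Pi_{j-1}Y_j+\sqrt3\,2^{-j}z_{j-1}.$$
Given $u$, the vector $Y_j$ has law $N(\Pi_ju,4^{-j}I_{V_j})$. In particular, $Y_0=0$.

**Training.** Let $q_{j,\theta}(y_j\mid y_{j-1})$ be the reverse transition density when $u\sim Q_\theta$. Run the forward process once on each sample in the second group. For each $j$, choose $\hat\theta_j\in\Theta_{j,s_j}$ to maximize
$$\sum_i\log q_{j,\theta}(Y_j^i\mid Y_{j-1}^i).$$

**Inference.** Starting at $\widehat Y_0=0$, draw $\widehat Y_j\sim q_{j,\hat\theta_j}(\cdot\mid\widehat Y_{j-1})$. Let $c_j$ be radial projection onto the ball of radius $R_j$. The estimator $\widehat P_{\rm diff}$ is the law of
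$$\sum_{j=1}^Jc_j(\widehat Y_j-\widehat Y_{j-1}).$$

## S1 Notations

Unmarked norms are Hilbert norms, and $x\wedge y=\min(x,y)$. The symbol $P_n$ denotes an empirical measure. The squared Hellinger distance is $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$.

If $f$ depends on the training data, $Pf$ integrates over a fresh sample only, whereas $\mathbb E$ integrates over everything. Constants hidden in $\lesssim$ are absolute in S3.1 and S3.2. Elsewhere they may depend on fixed parameters, but not on $n$.

## S2 Preliminaries

We use five standard facts.

**(P1) Maximal inequality.** If each of $K$ functions satisfies $|f|\le T$ and $Pf^2\le v$, then
$$\mathbb E\max_f|P_nf-Pf|\le v/T+T\log(2K)/n.$$
Indeed, $e^x\le1+x+x^2$ on $[-1,1]$ gives $Pe^{\pm(f-Pf)/T}\le e^{v/T^2}$. Take products over the sample, sum over functions and signs, and apply Jensen's inequality.

**(P2) Change of measure.** If $|f|\le R$, then
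$$|Pf-Qf|\le Pf^2/R+2RH^2(P,Q).$$
This follows from $p-q=2\sqrt p(\sqrt p-\sqrt q)-(\sqrt p-\sqrt q)^2$ and Cauchy–Schwarz.

**(P3) Maximum likelihood.** Fit a conditional density $p$ from $n$ independent pairs, using $K$ candidates $q_\theta$. Let $h_\theta^2$ and $\mathrm{KL}_\theta$ be the conditional squared Hellinger and Kullback–Leibler errors, averaged over the true law of the conditioning variable. Then
$$\mathbb Eh_{\hat\theta}^2\le\min_\theta\mathrm{KL}_\theta+2(\log K)/n.$$
To see this, let $L_\theta$ be the sum of $\log(p/q_\theta)$ over the sample. Since $\mathbb Ee^{-L_\theta/2}=(1-h_\theta^2/2)^n$, we have $\mathbb E\sum_\theta e^{(nh_\theta^2-L_\theta)/2}\le K$. Apply Jensen's inequality and use $L_{\hat\theta}\le L_\theta$.

**(P4) Fano's inequality [19].** Let laws $P_\omega$ be indexed by at least half of $\{\pm1\}^s$, where $s\ge100$. Suppose that $n\,\mathrm{KL}(P_\omega\|P_{\omega'})\le s/50$ for all pairs. Suppose also that $W_1(P_\omega,P_{\omega'})\ge t$ whenever $\omega,\omega'$ differ in at least $s/4$ positions. Then the minimax risk is at least $t/4$. Indeed, Hoeffding's inequality and greedy selection give $e^{s/8}/2$ separated indices, among which every test errs with average probability at least $1/2$.

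**(P5) Bonami's inequality [20].** A multilinear polynomial $q$ of degree $d$ in independent standard Gaussians satisfies $\mathbb Eq^4\le9^d(\mathbb Eq^2)^2$. By Hölder's inequality, $\mathbb E|q|\ge3^{-d}(\mathbb Eq^2)^{1/2}$.

## S3 Theoretical proofs

### S3.1 The learned encoder

Define $N_j=\sum_k(1\wedge4^j\|g_k\|^2)$. Summing two geometric series for each $k$ gives
$$\sum_{j\ge1}2^{-j}N_j\le4B.\tag{S1}$$
Also define
$$Z(u)=\|u\|^2+2\sum_{j=1}^J2^j(\rho_j(u)\wedge\tau_j)^2 .$$

**Lemma S1.** *For $1\le j\le J$,*
$$\mathbb ED_j\le2N_j,\qquad \mathbb E\,P(\rho_j\wedge\tau_j)^2\le4^{1-j}N_j,\qquad \mathbb E\,PZ\le B^2+32B.\tag{S2}$$
*For $0\le j\le J$ and $T>0$, the following hold pointwise:*
$$\rho_j\mathbf 1\{\rho_j>T\}\le\frac{(\rho_j\wedge\tau_j)^2}{T}+\frac Z{\sqrt n},\qquad \rho_J\le\frac{1+Z}{\sqrt n}.\tag{S3}$$

*Proof.* Write $\tau=\tau_j$, and let $V$ be spanned by those $g_k$ with $\|g_k\|>2^{-j}$. The variational characterization of eigenvalue sums gives
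$$\operatorname{tr}\big[S(S+\tau^2)^{-1}\big]\le\dim V+\tau^{-2}\sum_{i=1}^n\operatorname{dist}(u_i,V)^2.$$
By orthonormality of the features, the right side has expectation at most $N_j$. Each eigenvalue above $\tau^2$ contributes at least $1/2$ to the left side. Hence $\mathbb ED_j\le2N_j$.

Take a fresh sample $u$, and put
$$S'=S+u\otimes u,\qquad x=\langle u,(S+\tau^2)^{-1}u\rangle,\qquad \lambda=\langle u,(S'+\tau^2)^{-1}u\rangle.$$
Exchangeability and the same trace bound, now with $n+1$ samples, give
$$\mathbb E\lambda=\frac{\mathbb E\operatorname{tr}[S'(S'+\tau^2)^{-1}]}{n+1}\le\frac{N_j}n.$$
The Sherman–Morrison formula gives $\lambda=x/(1+x)$. The definition of $\Pi_j$ gives $\rho_j(u)^2\le2\tau^2x$. Thus
$$(\rho_j(u)\wedge\tau)^2\le2\tau^2(x\wedge1)\le4\tau^2\lambda.$$
This proves the second bound in (S2). The third follows from (S1) and $\mathbb E\|u\|^2\le B^2$.

Finally, suppose that $\rho_j>\tau_j$, and let $i\le j$ be the first index with $\rho_i>\tau_i$. If $i=0$, then $\rho_j\le\|u\|\le\|u\|^2/\sqrt n$. Otherwise,
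$$\rho_j\le\rho_{i-1}\le2\tau_i=2^{i+1}(\rho_i\wedge\tau_i)^2/\sqrt n.$$
In both cases, $\rho_j\le Z/\sqrt n$. This implies (S3), since $\tau_J\le n^{-1/2}$. ∎

Below, we write $v_j=P(\rho_{j-1}\wedge\tau_{j-1})^2$.

### S3.2 Proof of Theorem 1

If $B>n$, every candidate has error at most $B+n\le2B^2/n$, and (1) holds. Assume therefore that $B\le n$. Fix $s\le n$ and condition on the first group.

**Step 1: Decomposition across scales.** For every $F$,
$$F(\Pi_Ju)=F(0)+\sum_{j=1}^J\big(F(\Pi_ju)-F(\Pi_{j-1}u)\big).$$
Hence every law $Q$ on $V_J$ satisfies
$$W_1(P,Q)\le P\rho_J+\sum_{j=1}^JW^{(j)}(P,Q).\tag{S4}$$

Each $f\in\mathcal F_j$ is a 2-Lipschitz function of $\Pi_ju$ and satisfies $|f|\le\rho_{j-1}$. Coupling through a common $\xi$ gives
$$W^{(j)}(Q_\theta,Q_{\theta'})\le2\|\Pi_j\theta-\Pi_j\theta'\|.$$
Approximate $\Pi_j\theta$ and $\Pi_j\theta'$ in $\Theta_{j,s}$, and use the critic chosen for that pair. For all $\theta,\theta'\in\Theta_{J,s}$, this yields
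$$W^{(j)}(Q_\theta,Q_{\theta'})\le\max_{f\in\mathcal T_{j,s}}|Q_\theta f-Q_{\theta'}f|+9n^{-2}.\tag{S5}$$

**Step 2: Comparison with the true decoder.** Choose $\theta^*\in\Theta_{J,s}$ within $n^{-2}$ of $(\Pi_Jg_k)_{k\le s}$. Since $\Pi_j\Pi_J=\Pi_j$,
$$W^{(j)}(P,Q_{\theta^*})\le2(e_s+n^{-2}).$$
Put $\Delta_j=\max_{f\in\mathcal T_{j,s}}|\widehat m_j(f)-Pf|$. Then
$$\mathcal L(\hat\theta)\le\mathcal L(\theta^*)\le2J(e_s+n^{-2})+\sum_j\Delta_j.$$
By (S5), $\sum_jW^{(j)}(Q_{\hat\theta},Q_{\theta^*})\le2\mathcal L(\theta^*)+9Jn^{-2}$. Now (S4) gives
$$W_1(P,\widehat P_s)\le P\rho_J+6Je_s+2\sum_j\Delta_j+15Jn^{-2}.\tag{S6}$$

**Step 3: Summing the fluctuations.** A truncated critic is bounded by $T_j$ and has second moment at most $v_j$. By (S3), truncation changes its mean by at most $v_j/T_j+PZ/\sqrt n$. Therefore (P1) and (2) give
$$\mathbb E[\Delta_j\mid u_1,\dots,u_n]\lesssim\frac{v_j}{T_j}+\frac{PZ}{\sqrt n}+\frac{T_js(1+D_j)\log n}{n}.$$
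Since $T_j=2^{1-j}\sqrt{n/s}$,
$$\sum_j\frac{v_j}{T_j}\le\sqrt{\frac sn}\,PZ,\qquad \sum_j\frac{T_js(1+D_j)}n=2\sqrt{\frac sn}\sum_j2^{-j}(1+D_j).$$
Take expectations in (S6) and use (S1)–(S3). We obtain
$$\mathbb EW_1(P,\widehat P_s)\lesssim\log n\,\big(e_s+(1+B)^2\sqrt{s/n}\big).\tag{S7}$$

**Step 4: Selecting $s$.** There are $K\le1+\log_2n$ candidates. Let $\Delta$ be the largest value of $|P_nF-PF|$ over the selection functions, computed on the third group. There are at most $K^2$ such functions, each with variance at most $B^2$. Thus $\mathbb E\Delta\le KB/\sqrt n$.

The empirical discrepancy of $\widehat P_s$ is at most $W_1(P,\widehat P_s)+\Delta$, and that of $\widehat P$ is no larger. Using the selection function for this pair gives
$$W_1(P,\widehat P)\le3W_1(P,\widehat P_s)+2\Delta+1/n.$$
For an arbitrary $s\le n/2$, apply (S7) at the next power of two. For $s>n/2$, the candidate with one feature already gives the required bound. This proves (1). ∎

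### S3.3 Proof of Theorem 2

For a finitely supported multi-index $\alpha$, let $\varphi_\alpha$ be the corresponding product of normalized Hermite polynomials. These products form an orthonormal basis for the law of $\xi$. If $\alpha$ has support $E$ of size $d\ge1$, put
$$w(\alpha)=\Big(\frac{\log(d+2)}d\Big)^d\prod_{j\in E}j\alpha_j,\qquad w(0)=1.$$

**Lemma S2.** *The Hermite products can be listed in order of nondecreasing $w$. In this order, Assumption 1 implies $\|g_k\|\le C(r,r',A)k^{-r'}$ for every $r'\in(1,r)$.*

*Proof.* **Step 1: Counting indices.** Fix $q>1$ and put $I_q=\int_0^\infty\log(1+x^{-q})\,dx<\infty$. Then
$$\sum_{|E|=d}\prod_{j\in E}j^{-q}\le d^{-qd}\prod_{j\ge1}\big(1+(d/j)^q\big)\le d^{-qd}e^{dI_q}.$$
Summing also over the positive entries of $\alpha$ gives
$$\sum_\alpha w(\alpha)^{-q}\le1+\sum_{d\ge1}\Big(\frac{e^{I_q}\sum_{i\ge1}i^{-q}}{\log^q(d+2)}\Big)^d<\infty.$$
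The ordering therefore exists, and its $k$-th weight is at least $c_qk^{1/q}$.

**Step 2: Derivatives.** Put $L=\lceil2r\rceil$ and $y_j=\chi(\xi_j)$. Let $\mu$ have support $E$ and entries at most $L$. Complex changes of size $j^r/(2Ad)$ in the variables $y_j$, $j\in E$, move the input by at most $1/2$. Cauchy's formula gives
$$\|\partial_y^\mu\mathcal G(a)\|\le M(\xi)(L!)^d\prod_{j\in E}(2Ad\,j^{-r})^{\mu_j}.$$
With $x=(2Ad)^{1/r}$, we have
$$\prod_{j\ge1}\max(1,2Ad\,j^{-r})=\big(x^{\lfloor x\rfloor}/\lfloor x\rfloor!\big)^r\le e^{rx}\le C^d.$$
We may thus replace every exponent $\mu_j$ by one, at a cost $C^d$.

By the chain rule, $\partial_{\xi_j}^{\mu_j}$ is a combination of $\partial_{y_j},\dots,\partial_{y_j}^{\mu_j}$ with bounded coefficients. Consequently,
$$\|\partial_\xi^\mu G\|\le M(\xi)(Cd)^d\prod_{j\in E}j^{-r}.$$

**Step 3: Coefficients.** Take $\mu_j=\alpha_j\wedge L$. All the derivatives involved are square-integrable, so Gaussian integration by parts gives
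$$g_\alpha=\mathbb E[G\varphi_\alpha]=\sqrt{\frac{(\alpha-\mu)!}{\alpha!}}\;\mathbb E[\partial^\mu G\;\varphi_{\alpha-\mu}].$$
Since $(\alpha_j-\mu_j)!/\alpha_j!\le C_L\alpha_j^{-L}$, Cauchy–Schwarz yields
$$\|g_\alpha\|\le A(Cd)^d\prod_{j\in E}(j\alpha_j)^{-r}=A\big(Cd^{1-r}\log^r(d+2)\big)^d\,w(\alpha)^{-r}.$$
The prefactor is bounded in $d$ because $r>1$. Also $\|\mathbb EG\|\le A$. Apply Step 1 with $q=r/r'$. ∎

It follows that $B\lesssim1$ and $e_s\lesssim s^{1/2-r'}$. Taking $s=\lceil n^{1/(2r')}\rceil$ in (1) gives the bound $Cn^{-1/2+1/(4r')}\log n$. Choose $r'$ sufficiently close to $r$. The features and the estimator do not depend on $r$, $r'$ or $A$, which proves Theorem 2. ∎

### S3.4 Lower bounds: Proof of Theorem 3

**Step 1: Polynomial operators.** Fix a degree $d$, and let $m$ be large. Group $\xi_2,\dots,\xi_{dm+1}$ into $x=(x^{(1)},\dots,x^{(d)})$, with each block in $\mathbb R^m$. Put $s=m^d$. For a sign tensor $\omega\in\{\pm1\}^s$, define
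$$p_\omega(x)=\sum_{i_1,\dots,i_d}\omega_{i_1\dots i_d}\,x^{(1)}_{i_1}\cdots x^{(d)}_{i_d}.$$

Take a $1/(2d)$-net of the unit sphere of $\mathbb R^m$ with at most $(5d)^m$ points. The norm of the multilinear form $p_\omega$ is at most twice its maximum modulus on tuples of net points. For uniform $\omega$, each value is a Rademacher sum of variance one. Hoeffding's inequality shows that the norm is at most $C_d\sqrt m$ for at least half of all $\omega$. Keep these tensors. The same bound holds for complex arguments after enlarging $C_d$.

Put $b=(2dm)^{-r}$, and define the contraction $Ta=(bj^ra_j)_{2\le j\le dm+1}$ on $\ell^2$. Identify $\mathbb R^{dm+1}$ with a subspace of $\mathcal Y$, and set
$$\mathcal G_\omega(a)=c\,\big(a_1+m^{-1/2}p_\omega(Ta),\;Ta\big).$$
On complex inputs, $\|\mathcal G_\omega(a)\|\le cC_d(1+\|a\|)^d$. Assumption 1 thus holds with $A=1$ for a small constant $c=c(d,r)$. The law $P_\omega$ is that of
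$$c\,\big(\xi_1+\delta p_\omega(x),\;bx\big),\qquad \delta=b^dm^{-1/2}.$$

**Step 2: Information.** Conditioning on $x$ gives
$$\mathrm{KL}(P_\omega\|P_{\omega'})=\tfrac12\delta^2\,\mathbb E(p_\omega-p_{\omega'})^2\le2\delta^2s.$$
Choose the least $m$ with $n\delta^2\le1/100$. Then
$$m\asymp n^{1/(2rd+1)},\qquad\delta\asymp n^{-1/2},\qquad\delta\sqrt s\to0.$$

**Step 3: Wasserstein separation.** Suppose that $\omega,\omega'$ differ in at least $s/4$ positions. The polynomial $q=p_\omega-p_{\omega'}$ then has $\mathbb Eq^2\ge s$. With $x'$ an independent standard Gaussian vector, put
$$\zeta(x)=\mathbb E_{x'}\operatorname{sign}q\big((x+x')/\sqrt2\big).$$
We have $|\zeta|\le1$ and $\nabla\zeta=\mathbb E_{x'}[x'\operatorname{sign}q((x+x')/\sqrt2)]$, so $\zeta$ is 1-Lipschitz.

Let $x''=(x+x')/\sqrt2$. Multilinearity gives $\mathbb E[q(x)\mid x'']=2^{-d/2}q(x'')$. By (P5),
$$\mathbb E[\zeta q]=2^{-d/2}\mathbb E|q|\ge c_d\sqrt s.$$
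The test function $F(cv,cbx)=\sin(v)\zeta(x)$ has Lipschitz constant at most $2/(cb)$. Since $\mathbb E\sin(\xi_1+t)=e^{-1/2}\sin t$,
$$P_\omega F-P_{\omega'}F=e^{-1/2}\,\mathbb E\big[\zeta\,(\sin(\delta p_\omega)-\sin(\delta p_{\omega'}))\big]\ge c_d\delta\sqrt s-C_d(\delta\sqrt s)^3.$$
The last step uses $|\sin t-t|\le|t|^3$ and (P5). Hence $W_1(P_\omega,P_{\omega'})\gtrsim b\delta\sqrt s$ for large $n$.

**Step 4: Choosing the degree.** By (P4), the minimax risk is at least a constant times
$$b\delta\sqrt s\asymp n^{-\frac12+\frac{d/2-r}{2rd+1}}.$$
The exponent tends to $-\frac12+\frac1{4r}$ as $d\to\infty$. A sufficiently large fixed $d$ proves (i).

**Step 5: Finite smoothness.** Now take $m=\lceil\log_2(100n)\rceil$, $s=2^m$ and $x=(\xi_2,\dots,\xi_{m+1})$. For $\omega\in\{\pm1\}^s$, let $f_\omega$ take the prescribed signs on the $s$ orthants of $\mathbb R^m$. Put
$$t_\omega(x)=\mathbb E_{x'}f_\omega(x+x'/m^2).$$
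Then $|t_\omega|\le1$, and its $i$-th derivative has norm at most $C_im^{2i}$. The perturbation changes the orthant of $x$ with probability $O(1/m)$. Therefore $\mathbb E(t_\omega-t_{\omega'})^2\ge1/4$ for large $m$, whenever the indices differ in at least $s/4$ positions.

Let $P_\omega$ be the law of $\gamma(\xi_1+t_\omega(x),x)$. The vector $x$ is a linear function of $a$ of norm at most $(m+1)^r$. The corresponding operator therefore meets the conditions of (ii) for $\gamma=m^{-C(r,\ell)}$.

All pairwise divergences are at most $2$. The function
$$F(\gamma v,\gamma x)=\sin(v)\,(t_\omega-t_{\omega'})(x)$$
has Lipschitz constant $O(m^2/\gamma)$. For separated indices, $P_\omega F-P_{\omega'}F\ge e^{-1/2}\cos(1)/4$. By (P4), the risk is at least a constant times $\gamma/m^2$. Since $m\asymp\log n$, this proves (ii). ∎

### S3.5 Proof of Theorem 4

Lemma S2 gives $B\lesssim1$, $e_s\lesssim s^{1/2-r'}$ and $N_j\lesssim b_j$. We may assume $n\ge B$, since generated samples have norm at most $\sqrt n$. Put $w_j=v_j+4^{-j}D_j$. By Lemma S1, together with $v_1\le B^2$,
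$$\mathbb ED_j\lesssim b_j,\qquad\mathbb Ew_j\lesssim4^{-j}b_j.\tag{S8}$$

**Step 1: One reverse transition.** Condition on the encoder. Choose $\theta^*\in\Theta_{j,s_j}$ within $n^{-2}$ of $(\Pi_jg_k)_{k\le s_j}$.

The conditional divergence of its reverse transition is at most the divergence between the two laws of $(Y_j,Y_{j-1})$. The forward kernel is common to both, so this equals the divergence between the laws of $Y_j$. By convexity and coupling through $\xi$, it is at most
$$\tfrac12\,4^j(e_{s_j}^2+n^{-4})\lesssim s_jb_j/n.$$
Let $h_j$ be the conditional Hellinger error of the fitted transition. From (P3), (2) and (S8),
$$\mathbb Eh_j^2\lesssim s_jb_j(\log n)/n.$$

**Step 2: Paths.** Let $H_j$ be the Hellinger distance between the laws of $(Y_0,\dots,Y_j)$ and $(\widehat Y_0,\dots,\widehat Y_j)$. Both are Markov chains.

Consider the intermediate chain that uses true transitions through step $i$ and fitted transitions afterwards. The chains indexed by $i-1$ and $i$ are at Hellinger distance $h_i$. Thus $H_j\le\sum_{i\le j}h_i$. Since $s_jb_j$ increases with $j$,
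$$\mathbb EH_j^2\lesssim s_jb_j(\log n)^3/n.\tag{S9}$$

**Step 3: Clipping the true path.** The forward construction gives
$$Y_j-Y_{j-1}=(\Pi_j-\Pi_{j-1})u+\eta_j,$$
where, given the encoder, $\eta_j$ has second moment at most $3\cdot4^{-j}D_j$. Clipping this increment changes it by at most
$$(\rho_{j-1}(u)-R_j/2)_++(\|\eta_j\|-R_j/2)_+.$$
By (S3), the mean of this quantity is at most $Cw_j/R_j+PZ/\sqrt n$.

Put $U_j=\sum_{i\le j}c_i(Y_i-Y_{i-1})$. Since $D_J\le n$, the mean of $\|u-Y_J\|$ is at most $P\rho_J+n^{-1/2}$. Hence
$$W_1(P,\operatorname{law}U_J)\lesssim\sum_j\frac{w_j}{R_j}+\frac{J(1+PZ)}{\sqrt n}.\tag{S10}$$

**Step 4: Comparing the outputs.** Let $F$ be 1-Lipschitz. The increment $F(U_j)-F(U_{j-1})$ depends only on the path through step $j$. It is bounded by $R_j$, and its second moment under the true path is at most $Cw_j$. Applying (P2) to each increment gives
$$W_1(\operatorname{law}U_J,\widehat P_{\rm diff})\lesssim\sum_j\Big(\frac{w_j}{R_j}+R_jH_j^2\Big).$$
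Combine this with (S8)–(S10) and $R_j=2^{-j}\sqrt{n/s_j}$. We obtain
$$\mathbb EW_1(P,\widehat P_{\rm diff})\lesssim(\log n)^3\sum_{j=1}^J2^{-j}b_j\sqrt{\frac{s_j}n}\lesssim(\log n)^3\,n^{-\frac12+\frac1{4r'}}\sum_{j=1}^J2^{-j\frac{4r'^2-6r'+1}{4r'^2}}.$$
For $r'>1.31$, the quadratic $4r'^2-6r'+1$ is positive, so the last sum is bounded. The choice of $r'$ absorbs the logarithm. ∎

### S3.6 Proof of Proposition 5

Any ball of radius $\sqrt d/10$ in $\mathbb R^d$ has standard Gaussian measure at most $(e/100)^{d/2}\le e^{-d}$. Also, for $u=(j^{-r}\xi_j)_j$ and any $v\in\ell^2$,
$$\|u-v\|\ge d^{-r}\,\big\|(\xi_j-j^rv_j)_{j\le d}\big\|.$$

For $N$ atoms, take $d=\lceil\log(2N)\rceil$. With probability at least $1/2$, the sample lies at distance at least $d^{1/2-r}/10$ from every atom.

For a subspace of dimension $D$, take $d=2D$. Its rescaled image in $\mathbb R^d$ has at least $D$ orthogonal directions. Apply the Gaussian ball bound in those directions. With probability at least $1/2$, the distance to the subspace is at least $(2D)^{-r}\sqrt D/10$.

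In both cases, $W_1(P,Q)$ is at least the mean distance to the support of $Q$. ∎

### S3.7 Proofs of Corollaries 6–8

**Kolmogorov flow.** Let $X$ and $V$ be the mean-zero, divergence-free subspaces of $L^2$ and $H^1$. The initial velocity has Fourier amplitudes $O(|k|^{-7/2})$. Ordering the modes by $|k|$ gives $\|\psi_j\|_X=O(j^{-7/4})$.

Set $\mathcal W=L^2(0,T;V)\cap H^1(0,T;V')$. In two dimensions, $\mathcal W$ embeds in space–time $L^4$. The map sending a velocity to its forcing and initial value is therefore a continuous quadratic map
$$\mathcal W\to L^2(0,T;V')\times X.$$
The classical well-posedness of the two-dimensional equations and their linearization [21] says that this map is bijective, with invertible derivative at every real point.

The holomorphic inverse function theorem now gives a bounded holomorphic extension of the solution operator near each initial value. All inputs lie in the compact set $\{\sum_jy_j\psi_j:|y_j|\le1\}$. The radius and the bound can therefore be chosen uniformly. Rescaling the norm of $X$ proves Assumption 1. ∎

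**Burgers' equation.** Take $X$ to be the continuous periodic functions with the supremum norm. Then $\|\psi_j\|_X=O(j^{-4})$. Hopf's formula [22], after an integration by parts, reads
$$\mathcal G(a)(x,t)=\frac{\int_{\mathbb R}a(y)K(y)\,dy}{\int_{\mathbb R}K(y)\,dy},\qquad K(y)=\exp\Big(-\frac{(x-y)^2}{4\nu t}-\frac1{2\nu}\int_0^ya\Big).$$

Let $a$ be complex, and put $y_0=x-t\int_0^1\operatorname{Re}a$. Then $|K|$ is the product of $e^{-(y-y_0)^2/(4\nu t)}$ and a positive periodic function. Draw $y$ with density proportional to $|K|$. Given $y$ modulo one, $y-y_0$ is a discrete Gaussian on a translate of $\mathbb Z$. That translate meets $[-1/2,1/2]$, so for $t\le1$,
$$\mathbb E|y-y_0|\le\frac12+\sup_{h\in\mathbb R}\sum_{\substack{z\in h+\mathbb Z\\|z|>1/2}}|z|\,e^{-(z^2-1/4)/(4\nu)}=:C_\nu.$$
This bound does not depend on $a$, $x$ or $t$.

The phase of $K(y)/K(y_0)$ is at most $\|\operatorname{Im}a\|_\infty|y-y_0|/(2\nu)$ in modulus. If $\|\operatorname{Im}a\|_\infty<\nu/C_\nu$, it follows that
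$$\Big|\int K\Big|\ge\frac12\int|K|,\qquad|\mathcal G(a)(x,t)|\le2\|a\|_\infty.$$
The formula is pointwise holomorphic and locally bounded on this strip, hence holomorphic with values in $L^2$. Since $\mathbb E\|a(\xi)\|_\infty^2<\infty$, Assumption 1 holds after rescaling the norm.

For the bound on atomic laws, fix $d$. The derivative of $\mathcal G$ at zero is the heat evolution, which is injective on $\operatorname{span}(\psi_1,\dots,\psi_d)$. By continuity of the derivative, there is $c>0$ with the following property. Whenever $\sum_{j>d}|\xi_j|\|\psi_j\|\le c$, the map $\xi_{\le d}\mapsto G(\xi)$ multiplies distances by at least $c$ on the ball $\|\xi_{\le d}\|\le c$.

The event defined by these two inequalities has some probability $p>0$. The probability that it occurs and that $G$ lies in a given ball of radius $t$ is at most $Ct^d$. Choose $t$ with $nCt^d=p/2$. Every law with at most $n$ atoms is then at distance at least $pt/2\gtrsim n^{-1/d}$ from $P$. Take $d\ge1/\varepsilon$. ∎

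**Linear elasticity.** Take $X=L^\infty$. For real $a$ and complex $h$ with $\|h\|_\infty<1$,
$$\operatorname{Re}e^{a+h}\ge\cos(1)\,e^{-\|a\|_\infty-1},\qquad|e^{a+h}|\le e^{\|a\|_\infty+1}.$$
Apply the complex Lax–Milgram theorem on the closed space of periodic symmetric gradients. It gives a strain of norm at most $Ce^{2\|a\|_\infty}$. The strain is holomorphic in $h$, because inversion of bounded operators is holomorphic. Finally,
$$\mathbb Ee^{4\|a\|_\infty}\le\prod_j\mathbb Ee^{4\|\psi_j\|_\infty|\xi_j|}<\infty,$$
since $\sum_j\|\psi_j\|_\infty<\infty$. This verifies Assumption 1. ∎
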